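\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\begin{document}

\title{A short derivation of the exact fixation probabilities for the frequency-dependent Moran processes on the star graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Souza and Neves [arXiv:2003.05462] gave exact formulae for the fixation probabilities of the birth-death (BD) and death-birth (DB) Moran processes on the star graph with frequency-dependent fitnesses. We give a simpler proof, valid for any number of leaves, any positive fitnesses and any initial configuration. We list the configurations so that the type at the center alternates. Along this list, each increment of the fixation probability is a known multiple of the preceding one, just as in an unstructured population. The probabilities are therefore proportional to the partial sums of a single alternating sum, and the known formulae come from the two ways of grouping its terms in pairs. For the DB process as defined by those authors, we show that the sums can be evaluated. For pay-off matrices with positive entries we also recover their large-population limits, assuming in the BD case that the fitness potential has a single maximum point.
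\end{abstract}

\section{Introduction}\label{secintro}

The Moran process \cite{moran} describes the competition between two types of individuals in a population of constant size. In the absence of mutations, one type eventually takes over, an event called \textit{fixation}. If the population has no structure, the fixation probabilities are easy to find, even when fitnesses depend on the frequencies of the types \cite{nowaknature}. The states lie on a line, each increment of the probability along the line is a known multiple of the preceding one, and it only remains to add the increments. This is the classical treatment of the gambler's ruin \cite{feller}.

Lieberman, Hauert and Nowak \cite{lieberman} placed the individuals at the vertices of a graph. One of their main examples is the \textit{star}, in which a \textit{center} is joined to $n$ \textit{leaves} and there are no other edges. Here the states form two rows, one for each type of the center, and the fixation probabilities obey two coupled recursions.

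Broom and Rycht\'a\v{r} \cite{broomrychtar} solved these recursions for constant fitnesses and birth-death (BD) updating, by eliminating unknowns inductively. Their solution was extended to games by Broom, Hadjichrysanthou and Rycht\'a\v{r} \cite{bhr}, and to several update rules by the same authors in \cite{hbr}, where the normalizing sum (\ref{defD}) below already appears. Monk, Green and Paulin \cite{monk} treated constant fitnesses with a martingale. De Souza and Neves \cite{sn} gave explicit formulae for every initial configuration, with frequency-dependent fitnesses and either BD or death-birth (DB) updating. Their proof introduces three sequences of differences and decouples them by solving a linear system. More recently, mixtures of the two update rules were studied by Brewster, Huang, Mitzenmacher and Nowak \cite{mixed}, using products of $2\times2$ matrices, and by Brewster \cite{brewster}. Approximations for weak selection are given in \cite{silvasouza}.

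In this paper we prove the main result of \cite{sn}, their formulae (13)--(15), for all $n\geq1$ and all positive fitnesses. The proof rests on one observation: if the two rows are interleaved in the right order, the two recursions become a single one, of the same form as in the unstructured population. Nothing then needs to be eliminated or decoupled. The equations we start from are those of \cite{broomrychtar,hbr,sn}, and adding increments is the classical idea recalled above. Our contribution is the ordering, which we have not seen used for this problem.

Sect.~\ref{secMoran} recalls the model and the unstructured solution. Sect.~\ref{secExact} contains the whole proof. Sect.~\ref{secAsymp}, on which the proof does not depend, evaluates the sums in the DB case and recovers the large-population limits of \cite{sn} under the hypotheses stated there. We conclude in Sect.~\ref{secconc}.

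\section{The Moran process}\label{secMoran}

There are $N$ individuals, each of type A or B. When $i$ of them are of type A, $1\le i\le N-1$, the two types have fitnesses $f_i>0$ and $g_i>0$. We write $r_i=f_i/g_i$.

In one step of the \textit{unstructured} process, a parent is chosen with probability proportional to fitness, and a copy of it replaces a uniformly chosen individual. The number of A individuals is then $r_i$ times as likely to go up by one as to go down by one. Hence the probabilities $\pi_i$ that A fixates satisfy
\begin{equation}\label{classical}
\pi_{i+1}-\pi_i=r_i^{-1}\,(\pi_i-\pi_{i-1})\;.
\end{equation}
Adding the increments from $\pi_0=0$ and normalizing by $\pi_N=1$, we get the familiar formula
\begin{equation}\label{moranformula}
\pi_i=\frac{1+\sum_{j=1}^{i-1}\prod_{k=1}^{j}r_k^{-1}}{1+\sum_{j=1}^{N-1}\prod_{k=1}^{j}r_k^{-1}}\;,\qquad 1\le i\le N\;.
\end{equation}
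Notice that the passage from (\ref{classical}) to (\ref{moranformula}) makes no use of the sign of the $r_k$.

On a graph, each vertex holds one individual and copies travel along edges. With \textit{BD updating}, the parent is chosen from the whole population proportionally to fitness, and its copy replaces a uniformly chosen neighbor. With \textit{DB updating}, a uniformly chosen individual dies, and its neighbors compete for the vacancy proportionally to fitness.

\section{Exact fixation probabilities in the star graph}\label{secExact}

We keep the notation of \cite{sn}. The star has $n\geq1$ leaves, so $N=n+1$. The configuration with $i$ leaves of type A is written $(1,i)$ if the center is an A, and $(0,i)$ if it is a B. The probabilities that A fixates from these configurations are $P^1_i$ and $P^0_i$. In particular, $P^0_0=0$ and $P^1_n=1$.

A configuration changes only if the center is copied onto a leaf of the other type, or such a leaf is copied onto the center. Thus, for $0\le i\le n-1$, the process leaves $(1,i)$ either for $(1,i+1)$ or for $(0,i)$. Let $\alpha_i$ be the probability that it leaves for $(1,i+1)$. For $1\le i\le n$, it leaves $(0,i)$ either for $(0,i-1)$ or for $(1,i)$. Let $\beta_i$ be the probability that it leaves for $(0,i-1)$. The update rules give
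\begin{align}
\textbf{BD case:}\qquad \alpha_i&=\frac{r_{i+1}}{n+r_{i+1}}\;, & \beta_i&=\frac{1}{1+nr_i}\;,\label{abBD}\\
\textbf{DB case:}\qquad \alpha_i&=\frac{s_i}{s_i+1}\;, & \beta_i&=\frac{s_i}{s_i+r_i}\;,\label{abDB}
\end{align}
where $s_i=ir_i+n-i$ and $s_0=n$. In (\ref{abDB}) we follow the convention of \cite{sn} that, when the center dies, the leaves compete with relative fitness $r_i$, where $i$ is the number of A leaves. In this section we need only that the $\alpha_i$ and $\beta_i$ are positive.

Conditioning on the first change of configuration, we have
\begin{align*}
P^0_i&=\beta_iP^0_{i-1}+(1-\beta_i)P^1_i\;, & 1\le i&\le n\;,\\
P^1_i&=\alpha_iP^1_{i+1}+(1-\alpha_i)P^0_i\;, & 0\le i&\le n-1\;.
\end{align*}
Now list the unknowns in the order
\begin{equation}\label{list}
P^1_0,\;P^0_0,\;P^1_1,\;P^0_1,\;P^1_2,\;P^0_2,\;\dots,\;P^1_n,\;P^0_n\;.
\end{equation}
Each equation involves three \textit{consecutive} entries of this list, and can be written in the form (\ref{classical}):
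\begin{equation}\label{key}
P^0_i-P^1_i=-\beta_i\,(P^1_i-P^0_{i-1})\;,\qquad
P^1_{i+1}-P^0_i=-\frac1{\alpha_i}\,(P^0_i-P^1_i)\;.
\end{equation}
So, starting at $P^0_0=0$ with the increment $c=P^1_1$, the increments are multiplied in turn by $-\beta_1,\,-1/\alpha_1,\,-\beta_2,\,-1/\alpha_2,\dots$ In other words, $P^1_1,P^0_1,\dots,P^1_n,P^0_n$ are $c$ times the successive partial sums of
\begin{equation}\label{series}
w_0-\beta_1w_0+w_1-\beta_2w_1+\dots+w_{n-1}-\beta_nw_{n-1}\;,\qquad
w_j=\prod_{k=1}^{j}\frac{\beta_k}{\alpha_k}\;,
\end{equation}
where $w_0=1$.

For $P^0_i$ we take $2i$ terms and pair them, each pair being $(1-\beta_j)w_{j-1}$. For $P^1_i$ we take $2i-1$ terms and pair those after the first, each pair being $-\beta_jw_{j-1}+w_j=(1-\alpha_j)w_j$. The condition $P^1_n=1$ then gives $c=1/D$, where
\begin{equation}\label{defD}
D=1+\sum_{j=1}^{n-1}(1-\alpha_j)\prod_{k=1}^{j}\frac{\beta_k}{\alpha_k}\;.
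\end{equation}
Finally, the second equation in (\ref{key}) with $i=0$ says that $P^1_0=\alpha_0c$. We have proved that, for $1\le i\le n$,
\begin{align}
P^1_0&=\frac{\alpha_0}{D}\;,\label{solP10}\\
P^1_i&=\frac1D\left(1+\sum_{j=1}^{i-1}(1-\alpha_j)\prod_{k=1}^{j}\frac{\beta_k}{\alpha_k}\right)\;,\label{solP1i}\\
P^0_i&=\frac1D\,\sum_{j=1}^{i}(1-\beta_j)\prod_{k=1}^{j-1}\frac{\beta_k}{\alpha_k}\;.\label{solP0i}
\end{align}
These are formulae (13), (14) and (15) of \cite{sn}, for both update rules and arbitrary positive fitnesses. The proof is complete.

As an example, take the DB case with $n=2$ and $r_1=r_2=1$, so that all $\alpha_i$ and $\beta_i$ equal $2/3$. The sum (\ref{series}) is $1-\frac23+1-\frac23$. Dividing its partial sums by the third one, we find $(P^1_1,P^0_1,P^1_2,P^0_2)=(\frac34,\frac14,1,\frac12)$.

The proof explains the resemblance to (\ref{moranformula}). The entries of (\ref{list}) from $P^1_1$ to $P^1_n$ are given by that very formula, with $N$ replaced by $2n-1$ and with the negative ``relative fitnesses''
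\[
-1/\beta_1,\;-\alpha_1,\;-1/\beta_2,\;-\alpha_2,\;\dots,\;-1/\beta_{n-1},\;-\alpha_{n-1}\;.
\]
It also shows that each term of (\ref{series}) measures the effect of changing a few individuals:
\begin{equation}\label{gaps}
P^1_i-P^0_{i-1}=\frac{w_{i-1}}{D}\;,\qquad P^1_i-P^0_i=\frac{\beta_iw_{i-1}}{D}\;,\qquad 1\le i\le n\;.
\end{equation}

The second difference in (\ref{gaps}) is one of the three used in \cite{sn}. The other two are taken along the rows, and this is why a linear system has to be solved there, and why (\ref{solP0i}) requires a further summation identity after (\ref{solP1i}) has been found. With the first difference in (\ref{gaps}) in their place, both steps disappear.

\section{Asymptotics}\label{secAsymp}

Let $M=(m_{k\ell})$ be a $2\times2$ pay-off matrix with positive entries, and put
\[
a(x)=m_{11}x+m_{12}(1-x)\;,\quad b(x)=m_{21}x+m_{22}(1-x)\;,\quad R(x)=\frac{a(x)}{b(x)}\;.
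\]
The fitnesses considered in \cite{sn} are $f_i=a((i-1)/n)$ and $g_i=b(i/n)$. The function $R$ is smooth and positive on $[0,1]$, and $r_i=R(i/n)+O(1/n)$. All error terms in this section are uniform in the indices, with constants depending only on $M$. We write $[nx]$ for the integer nearest to $nx$.

\subsection{DB case}

We first show that, for (\ref{abDB}) with any positive $r_i$, the sums can be evaluated exactly. Fix $1\le j\le n-1$ and let $v=(1-\alpha_j)w_j$. By (\ref{abDB}), $w_j=(s_j+1)v$ and $w_{j-1}=(s_j+r_j)v$. Therefore
\[
(j+1)w_j-jw_{j-1}=(s_j+j+1-jr_j)\,v=(n+1)(1-\alpha_j)w_j\;.
\]
The bracket in (\ref{solP1i}) thus telescopes to $(n+iw_{i-1})/(n+1)$, and in particular $D=n(1+w_{n-1})/(n+1)$. Using (\ref{solP10}), (\ref{gaps}) and $\alpha_0=\beta_n=n/(n+1)$ for the remaining configurations, we obtain
\begin{equation}\label{closedDB}
P^1_i=\frac{1+\frac in\,w_{i-1}}{1+w_{n-1}}\;,\qquad
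P^0_i=\frac{1-\left(1-\frac in\right)w_i}{1+w_{n-1}}\;,\qquad 0\le i\le n\;.
\end{equation}
Here the undefined $w_{-1}$ and $w_n$ have coefficient zero and are to be omitted.

For the fitnesses given by $M$, we have
\[
\log\frac{\beta_k}{\alpha_k}=-\log\left(1+\frac{r_k-1}{s_k+1}\right)
=-\frac1n\,\frac{R(k/n)-1}{1+\frac kn(R(k/n)-1)}+O(1/n^2)\;.
\]
The sum over $k$ is a Riemann sum, so $w_j=W(j/n)+O(1/n)$, where
\[
W(x)=\exp\left(-\int_0^x\frac{R(z)-1}{1+z(R(z)-1)}\,dz\right)\;.
\]
By (\ref{closedDB}), for every $x\in[0,1]$,
\begin{equation}\label{limDB}
\lim_{n\to\infty}P^1_{[nx]}=\frac{1+xW(x)}{1+W(1)}\;,\qquad
\lim_{n\to\infty}P^0_{[nx]}=\frac{1-(1-x)W(x)}{1+W(1)}\;.
\end{equation}
In \cite{sn} these limits are written as $(1+\varXi(x))/(1+\varXi(1))$ and $\varTheta(x)/(1+\varXi(1))$, with
\[
\varXi(x)=\int_0^x\frac{W(y)\,dy}{1+y(R(y)-1)}\;,\qquad
\varTheta(x)=\int_0^x\frac{R(y)W(y)\,dy}{1+y(R(y)-1)}\;.
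\]
The two answers agree, since differentiation shows that $\varXi(x)=xW(x)$ and $\varTheta(x)=1-(1-x)W(x)$.

\subsection{BD case}

Here we follow the approach of \cite{antal,graphshapes,sn}, based on the \textit{fitness potential}
\[
L(x)=-\int_0^x\log R(t)\,dt\;.
\]
By (\ref{abBD}), for $1\le k\le n-1$,
\[
\log\frac{\beta_k}{\alpha_k}=-\log(r_kr_{k+1})+\frac1n\left(R(k/n)-\frac1{R(k/n)}\right)+O(1/n^2)\;,
\]
and by the trapezoidal rule
\[
\log(r_kr_{k+1})=2n\int_{(k-1)/n}^{k/n}\log a(t)\,dt-2n\int_{k/n}^{(k+1)/n}\log b(t)\,dt+O(1/n^2)\;.
\]
Summed over $1\le k\le j$, with $x=j/n$, the last expression gives $-2nL(x)-2\log(b(x)/b(0))+O(1/n)$. Hence, for $0\le j\le n-1$,
\begin{equation}\label{wBD}
w_j=\left(\frac{b(x)}{b(0)}\right)^{2}\exp\left(2nL(x)+\int_0^x\Big(R(t)-\frac1{R(t)}\Big)dt+O(1/n)\right)\;.
\end{equation}
This is estimate (29) of \cite{sn}, with the factor of order one made explicit. For constant fitnesses, the integral is the source of Chalub's correction \cite{chalub}.

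Let $L^*$ be the maximum of $L$ on $[0,1]$. By (\ref{wBD}), $w_j$ is within constant factors of $e^{2nL(j/n)}$, and by (\ref{abBD}) the $1-\alpha_j$ are bounded away from zero. Keeping in $D$ only the term with $j/n$ nearest to a maximum point, we get $1/D=O(e^{-2nL^*})$. If the maximum is attained at an interior point, then $L'$ vanishes there, and $L(j/n)=L^*+O(1/n)$ for a number of indices of order $\sqrt n$. In that case $1/D=O(n^{-1/2}e^{-2nL^*})$. Since $\alpha_0$ and the $\beta_i$ are $O(1/n)$, (\ref{solP10}) and (\ref{gaps}) give
\begin{equation}\label{gapBD}
0<P^1_i-P^0_i=O\!\left(n^{-1}e^{2n(L(i/n)-L^*)}\right)\;,\qquad 0\le i\le n\;,
\end{equation}
with $n^{-3/2}$ in place of $n^{-1}$ for an interior maximum.

Suppose now that $L$ has a single maximum point $x^*\in[0,1]$, and fix $x\in(0,1)$. If $x<x^*$, there is $\delta>0$ such that $L\le L^*-\delta$ on $[0,x]$. Each term in the bracket of (\ref{solP1i}) with $i=[nx]$ is then $O(e^{2n(L^*-\delta)})$, so $P^1_{[nx]}=O(ne^{-2n\delta})$. If $x>x^*$, the same argument applies to $1-P^1_{[nx]}=D^{-1}\sum_{j=[nx]}^{n-1}(1-\alpha_j)w_j$. Together with (\ref{gapBD}), this proves that
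\[
\lim_{n\to\infty}P^1_{[nx]}=\lim_{n\to\infty}P^0_{[nx]}=
\begin{cases}0\;,& x<x^*\;,\\ 1\;,& x>x^*\;.\end{cases}
\]
Uniqueness of the maximum point is asserted in \cite{sn}, but it has to be assumed. For instance, when $R\equiv1$ the potential is constant, all $w_j$ equal 1, and both limits equal $x$.

\section{Conclusions}\label{secconc}

Once the configurations are listed in the order (\ref{list}), the fixation probabilities on the star follow from the same calculation as in an unstructured population. The formulae for the two types of center are the odd and even partial sums of (\ref{series}), divided by a common constant.

The argument uses only which transitions are possible and that their probabilities are positive. Formulae (\ref{solP10})--(\ref{solP0i}) therefore hold as well, with the appropriate $\alpha_i$ and $\beta_i$, for positive fitnesses computed from interactions with neighbors, as in \cite{bhr,hbr}, and for the mixed updating of \cite{mixed,brewster}. The evaluation (\ref{closedDB}), on the other hand, depends on the particular form (\ref{abDB}) of the DB rule.

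\end{document}
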